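# Canonical Logic Programs Count with an Inverse-Ackermann Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Canonical programs* (CP) are nondisjunctive logic programs whose bodies may use the connective $not\ not$. We ask what it costs to represent one cardinality constraint in CP without new variables. For the hardest constraint on $n$ variables, the answer is $n^{\Theta(2^{\alpha(n)})}$ rules, where $\alpha$ is the inverse Ackermann function. More precisely, "at least $k$ of $n$" has programs of size $n^{O(2^{\alpha(k)})}$, and this exponent is optimal up to a constant factor once $n$ is large enough in terms of $k$. The same function governs the shape of rules. If the numbers of rules and of singly negated variables are unrestricted, then $\Theta(2^{\alpha(n)})$ plain or doubly negated variables per body are necessary and sufficient to represent all families of sets over $n$ variables, again without new variables. None of these bounds uses a complexity assumption.

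## 1 Introduction

In *answer set programming*, a problem is described by a program whose answer sets are its solutions. Many such descriptions need to count, and *cardinality constraints* were added to the language for this purpose [16]. With auxiliary variables, they can be compiled into polynomially many normal rules [2, 8]. Without auxiliary variables, the usual translation lists subsets [8], so "at least $k$ of $n$" takes $n^{O(k)}$ rules.

Representations without auxiliary variables are the subject of *succinctness*. Lifschitz and Razborov [12] proved that, if $\mathsf P\nsubseteq\mathsf{NC^1/poly}$, some polynomial size normal programs have no equivalent polynomial size *propositional formulas* (PF). Shen and Zhao [15] studied the opposite direction for *canonical programs* (CP), which have the expressive power of PF. They proposed PARITY as a problem separating both PF and programs with cardinality constraints (CC) from CP. However, PARITY has a cubic size canonical program (Section 2.3). The reason is that a program can use the true variables of a candidate answer set as memory, by deriving some before others.

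This suggests a question: *how far can a canonical program count when it has no other memory?*

We give matching bounds. Every cardinality constraint on $n$ variables has a canonical program of size $n^{O(2^{\alpha(n)})}$, and some require size $n^{\Omega(2^{\alpha(n)})}$. So counting does separate PF and CC from CP, but the exponent grows extremely slowly. We also show that CP keeps its full expressive power with $O(2^{\alpha(n)})$ plain or doubly negated variables per body, and loses it with asymptotically fewer.

Both results come from an asymmetry. Negated variables can certify that two true variables are *close*, meaning that few true variables lie between them. To certify that they are *far apart*, a rule must mention other true variables. For the upper bounds, we derive marks at regular intervals and locate a position between two consecutive marks. Nesting this device doubles the cost and gains one level of the Ackermann hierarchy. For the lower bounds, a pumping lemma shows that this rate cannot be improved.

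Section 2 fixes notation. Section 3 constructs the marks and obtains programs with few positive variables per rule. Section 4 gives the programs for cardinality constraints. Section 5 proves the lower bounds and states the main theorems. Section 6 discusses consequences and related work, and Section 7 concludes.

## 2 Background

### 2.1 Canonical Programs, Size and Width

Let $V_n=\{x_1,\dots,x_n\}$, with $n\ge2$. A *rule* has the form $H\leftarrow B$. Its head $H$ is a variable or $\bot$, and its body $B$ is a set of elements $x$, $not\ x$ and $not\ not\ x$. A *canonical program* $\Pi$ is a finite set of rules over $V_n$.

A set $I\subseteq V_n$ satisfies $x$ and $not\ not\ x$ if $x\in I$, and satisfies $not\ x$ otherwise. It is *closed* under $\Pi$ if it contains the head of each rule whose body it satisfies; no set contains $\bot$. The *reduct* $\Pi^I$ keeps the rules whose $not$ and $not\ not$ elements are satisfied by $I$, and deletes those elements. We call $I$ an *answer set* if it is the least set closed under $\Pi^I$. A program *represents* the family of its answer sets.

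The *size* $|\Pi|$ is the number of rules. A variable $x$ is *positive* in a rule if the body contains $x$ or $not\ not\ x$. The *width* of a program is the largest number of positive variables in one rule.

### 2.2 Cardinality Problems and the Function $\alpha$

A *cardinality constraint* is a family $\{I\subseteq V_n: l\le |I|\le u\}$, with $1\le l,u\le n$; either bound may be absent. We write $\mathrm{THR}^n_k$ for $\{I\subseteq V_n:|I|\ge k\}$.

Let $f^{(i)}$ denote the $i$-th iterate of $f$. Define
$$F_0(x)=x+1,\qquad F_{d+1}(x)=F_d^{(x)}(x),\qquad \alpha(k)=\min\{d:F_d(3)\ge k\}.$$
Thus $F_2(x)=x2^x$. The usual versions of the inverse Ackermann function differ from $\alpha$ by $O(1)$, which does not affect $\Theta(2^{\alpha})$.

### 2.3 True Variables as Memory: PARITY

Consider the following $O(n^3)$ rules:
$$\begin{array}{ll}
x_i\leftarrow not\ not\ x_i,\ \{not\ x_m:m<i\},&\\
x_l\leftarrow x_i,\ not\ not\ x_j,\ not\ not\ x_l,\ \{not\ x_m:i<m<l,\ m\ne j\}&(i<j<l),\\
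x_j\leftarrow x_i,\ not\ not\ x_j,\ \{not\ x_m:m>i\}&(j<i),\\
\bot\leftarrow not\ x_1,\dots,not\ x_n.&
\end{array}$$
For nonempty $I$, the first two lines derive the first, third, fifth, … members of $I$. The third line derives the rest exactly when the last member has been derived. So the answer sets are the sets of odd size.

This contradicts Theorem 4.1 of [15]. The gap is in the proof of Proposition 4.4 there: an induction hypothesis about the variables of one body $B$ is applied to those of another body $B_2$. We use the framework of [15], but none of its lower bounds.

## 3 Tests, Rulers and Programs of Small Width

### 3.1 Tests

A *test* is a set of bodies. Given $I$, it *holds at* $X\subseteq I$ if some body has its plain variables in $X$ and its other elements satisfied by $I$. Tests are monotone in $X$. Disjunction is union, and conjunction takes pairwise unions of bodies.

We use two measures of *cost*. For width bounds, cost $c$ means at most $c$ positive variables per body. For size bounds, it means at most $n^c$ bodies. Under either measure, conjunction adds costs, and a disjunction of $n^{O(1)}$ tests adds $O(1)$ to the largest cost.

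"Derive $x$ if $\theta$" stands for the rules $x\leftarrow not\ not\ x,B$ with $B\in\theta$. Such rules never derive a variable outside $I$. Our programs have two parts.

* *Working rules* derive a set $X_I$. For nonempty $I$, it lies within an *intended set* $X_I^*\subsetneq I$, which we describe as we go.
* "*Accept* if $\theta$" derives every variable if $\theta$ holds.

A nonempty $I$ is then an answer set exactly when an accepting test holds at $X_I$. The empty set is excluded, when necessary, by one rule with head $\bot$. A given set of bounded size can be accepted by a single body that describes it.

A test for a statement is *sound* if the statement is true whenever the test holds at $X_I^*$. It is *complete* if it holds at $X_I$ whenever the statement is true. Working rules will use sound tests to derive intended variables, so $X_I\subseteq X_I^*$ follows by induction on derivations.

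### 3.2 Rulers

Suppose that each $I$ determines a rooted tree $T$. Its nodes have names from a fixed set of size $n^{O(1)}$, and each node has its own *cell*, a variable of $I$. Suppose that there are sound and complete tests of cost $O(1)$, uniformly in $g$, for the statements

$$x\text{ is the cell of }v;\qquad u\text{ is a proper ancestor of }v\text{ at distance}\le g;\qquad \operatorname{depth}(v)\le g.\tag{1}$$

A node is *on* if its cell is derived. The root has depth $0$. The *height* of a node is the greatest distance to a descendant.

Fix a constant $j_0\ge3$. A *slot of level* $j\ge j_0$ is a residue class $s\bmod 4^j$, where $0<s<4^j$ and $s$ is an odd multiple of $2^j$. Level $j$ has $2^{j-1}$ slots. All slots of all levels are pairwise disjoint and consist of multiples of $8$.

**Lemma 3.1 (Ruler).** *Let $j_0\le J<F_d(j_0)$. There are working rules and tests $\mathrm{Res}_{j,a}(v)$, for $j_0\le j\le J$, such that:*

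1. *$\mathrm{Res}_{j,a}(v)$ is sound for $\operatorname{depth}(v)\equiv a\pmod{4^j}$.*
2. *It is complete if $j=j_0$, and otherwise at all nodes of height at least $2\cdot4^j$.*
3. *The rules use only depths congruent to $2$ or $3$ modulo $4^{j_0}$, and at most $j$ slots of each level $j$. Nodes whose depths lie in the other slots may be switched on freely.*

*These tests, and the tests used by the rules, have cost $O(2^d)$.*

*Proof.* First we arrange the levels in a tree. We claim that the integers in $[j,F_d(j))$ form a tree of height at most $d$ with root $j$, in which parents are smaller than their children and each $i$ has at most $i$ children. This is trivial for $d=0$. For $d+1$, put $y_0=j+1$ and $y_{t+1}=F_d(y_t)$. Attach to $j$ the trees on $[y_t,y_{t+1})$ for $t<j$, and discard all integers from $F_{d+1}(j)$ on.

Use this tree on $[j_0,J]$, and let $p(j)$ be the parent of $j>j_0$. Reserve for $j$ a private slot $s_j$ of level $p(j)$. Within this slot, exactly the depths congruent to $s_j$ modulo $4^j$ are intended to be on. So are the depths congruent to $2$ or $3$ modulo $4^{j_0}$.

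Extend $T$ above its root by *virtual* nodes of depths $-1,-2,\dots$. A test on a virtual node is replaced by its intended truth value. An upper bound on its distance to a real node is an upper bound on that node's depth.

*Level $j_0$.* If a node and its child are both on, their depths are $2$ and $3$ modulo $4^{j_0}$. Choose $g\equiv a-2\pmod{4^{j_0}}$ with $2\le g<4^{j_0}+2$. Let $\mathrm{Res}_{j_0,a}(v)$ say that the ancestors of $v$ at distances $g$ and $g-1$ are on. An exact constant distance is tested by listing the intermediate nodes, so the cost is $O(1)$. Switch $v$ on if $\mathrm{Res}_{j_0,2}(v)$ or $\mathrm{Res}_{j_0,3}(v)$ holds. The tests are sound, and induction on depth shows that they are complete.

*Level $j>j_0$.* Let $\mathrm{Mark}_j(v)$ say that $v$ is on and $\mathrm{Res}_{p(j),s_j}(v)$ holds. Since the slot is private, this is sound for $\operatorname{depth}(v)\equiv s_j\pmod{4^j}$.

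Choose $g\equiv a-s_j\pmod{4^j}$ with $0\le g<4^j$. Let $\mathrm{Res}_{j,a}(v)$ say that $\mathrm{Mark}_j$ holds at two nodes:

* $v$ or an ancestor of $v$, at distance at most $g$;
* a proper descendant of $v$, at distance at most $4^j-g$.

These nodes are at least $4^j$ apart, so both bounds are attained. This proves soundness.

Switch $v$ on if there is a chain $u_0,\dots,u_4=v$, each node a proper ancestor of the next, such that $\mathrm{Mark}_j(u_0)$ holds, $\mathrm{Res}_{j-1,s_j}(u_i)$ holds for $i\ge1$, and the total distance is at most $4^j$. Each step has length at least $4^{j-1}$. Hence the total is exactly $4^j$, and $v$ is intended to be on.

By completeness at lower levels and induction on depth, $\mathrm{Mark}_j$ holds at every node of depth $s_j\bmod4^j$ and height at least $2\cdot4^{j-1}$. If $v$ has height at least $2\cdot4^j$, the next node of that residue on a longest branch below $v$ has height at least $4^j$. This proves item 2.

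Finally, the cost $c_j$ of $\mathrm{Res}_{j,a}$ satisfies $c_j\le2c_{p(j)}+O(1)$. Thus $c_j=O(2^d)$. ∎

### 3.3 Arbitrary Families

**Proposition 3.1.** *Every family of subsets of $V_n$ has a canonical program of width $O(2^{\alpha(n)})$.*

*Proof.* Use the width measure. An upper bound on the number of true variables in an interval costs nothing, since it is a disjunction of bodies containing only $not$ elements.

Cut $I$, in order, into *frames* of eight variables and a remainder of fewer than eight. Derive the first two variables of the first frame. Whenever sixteen consecutive members of $I$ begin with two derived ones, derive the ninth and tenth. The only other intended variables will be fourth or sixth in their frames. So two consecutive derived members of $I$ identify the start of a frame.

The frames form a path $T$ rooted at the first frame, and a path $T'$ rooted at the last. Take the fourth variables as cells for $T$ and the sixth for $T'$. Both trees satisfy (1). Apply Lemma 3.1 to each, with $d=\alpha(n)$.

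We can now test $\operatorname{depth}(v)\ge a$. If $a<4^{j_0+1}$, list $a$ real proper ancestors. Otherwise choose $j$ with $4^{j+1}\le a<4^{j+2}$. Ask for a chain of $\lfloor a/4^j\rfloor+1\le16$ distinct real nodes that ends in $v$, all satisfying $\mathrm{Res}_{j,a}$. This test is sound, and it holds if $v$ has depth $a$ and height at least $a/2$.

Let $A$ belong to the family, with $|A|=8f+r$, $f\ge1$ and $0\le r<8$. Put $a=\lfloor(f-1)/2\rfloor$. Accept if all of the following hold:

* $I\subseteq A$;
* some frame has depth at least $a$ in $T$ and at least $f-1-a$ in $T'$;
* some frame is followed by exactly $r$ members of $I$.

These conditions imply $|I|\ge|A|$, hence $I=A$. When $I=A$, the tests succeed, using the middle frame. Members of the family with fewer than eight elements are handled directly. ∎

## 4 Small Programs for Cardinality Constraints

The preceding programs are large, because bounding the number of true variables in an interval takes many bodies. We now use a tree in which distance bounds take few bodies. Throughout this section, cost refers to size.

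### 4.1 The Tree and Its Tour

Place $x_1,\dots,x_n$ at leaves of a complete binary tree of depth $\lceil\log_2n\rceil$. A vertex is a *node* if both its subtrees meet $I$. For nonempty $I$ there are $|I|-1$ nodes. They form a binary tree $T$, in which the parent of a node is the nearest node above it. Depths and distances refer to $T$.

The cell of a node is the first true variable in its right subtree. Cells are distinct, and the first member of $I$ is not a cell. Only cells will be intended, so $X_I^*\ne I$.

This tree satisfies (1). Two true variables witness a node, and its cell is identified by negating the earlier variables in its right subtree. To bound a distance or a depth, choose which vertices on the relevant path may be nodes, and negate all variables in the subtrees hanging off the other vertices. There are fewer than $2n$ choices.

The *tour* of $T$ makes three *visits* $(v,0),(v,1),(v,2)$ to each node: before, between and after its two subtrees. Number the visits $1,\dots,L$, where $L=3(|I|-1)$. Put $h(v,i)=3\operatorname{depth}(v)+i$. For visits $p\le q$, let $\mu(p,q)$ be the minimum of $h$ on $[p,q]$, and define
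$$\rho(p,q)=h(p)-\mu(p,q),\qquad\lambda(p,q)=h(q)-\mu(p,q).$$

The minimum is attained only once, at the first visit in $[p,q]$ to the lowest common ancestor of the two nodes. This visit, and the order of $p$ and $q$, are determined by their names. So upper bounds on $\rho$ and $\lambda$ are distance bounds and have cost $O(1)$.

**Lemma 4.1.** *Let $P,Q$ be equal or disjoint intervals of the tour, and let $p\in P$, $q\in Q$, $p\le q$. Then $P=Q$ if and only if*
$$\rho(p,q)\le\rho(p,\max P)\quad\text{and}\quad\lambda(p,q)\le\lambda(\min Q,q).$$

*Proof.* The inequalities say that $\mu(p,\max P)$ and $\mu(\min Q,q)$ are at most $\mu(p,q)$. They hold if $P=Q$. Conversely, they force both intervals to contain the unique minimum point of $[p,q]$. ∎

When discussing level $j$, we write $b=4^j$. A *$j$-node* has depth divisible by $b$ and height at least $3b$. If there are $j$-nodes, they form a tree containing the root of $T$, with edges of length $b$. Let $E_j$ be the sequence of their visits. The *segment* of $q\in E_j$ consists of the visits after its predecessor in $E_j$, up to and including $q$. The first visit is its own segment.

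**Lemma 4.2.** *If $p<q$ are consecutive in $E_j$, then all nodes visited in $[p,q]$ lie less than $4b$ below a single $j$-node $w$. Every segment has at most $2^{5b}$ visits, and $L\le2^{5b}\max(1,|E_j|)$.*

*Proof.* Take the deepest $j$-node $w$ with $(w,0)\le p<q\le(w,2)$. Then $p$ is a visit to $w$ or the last visit to one of its children in the tree of $j$-nodes. Likewise, $q$ is a visit to $w$ or the first visit to such a child. The visits strictly between $p$ and $q$ avoid the subtrees of these children. Every node at least $4b$ below $w$ lies in one of those subtrees, which proves the first claim.

A segment therefore has at most $3\cdot2^{4b}\le2^{5b}$ visits. If $E_j$ is nonempty, the segments partition the tour. Otherwise $T$ has height less than $3b$, so $L\le2^{5b}$. ∎

### 4.2 Registers and Passes

Install the ruler on $T$. Each unreserved slot $s$ of level $j$ gives each $j$-node $v$ a *flag*. To set it, switch on all descendants $u$ of $v$ at distance at most $s$ that satisfy $\mathrm{Res}_{j,s}(u)$. To confirm it, test $\mathrm{Res}_{j,0}(v)$ and ask that one such $u$ be on.

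Such a $u$ is at distance exactly $s$, and one exists because $v$ has height at least $3b$. Different flags use different cells. Flags are set only at $j$-nodes, so confirming one also certifies that $v$ is a $j$-node.

A *register* holds a number below $b^3$, written as twelve digits in base $\lceil b^{1/4}\rceil$, with one flag for each possible value of each digit. It is written once, and read by confirming twelve flags. There are at least $\sqrt b/2-j$ free slots. We will use an absolute constant number of registers per visit, so there is enough room when $j_0$ is large. We also take $j_0$ large enough that $2^b\ge50b$ and that all values of order $b^2$ below fit in a register.

Suppose we have a sound and complete test for consecutive members of $E_j$. We can then make a *pass* along $E_j$ in either direction. A pass fills fresh registers at each visit from registers of that visit and of the one before it in the pass. It starts at the first or last visit to the root, which is recognised by its depth. Each rule is written out for all names and all values of the registers it reads.

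### 4.3 Counting

**Proposition 4.1.** *Every cardinality constraint on $V_n$ whose bounds are at most $k\le n$ has a canonical program of size $n^{O(2^{\alpha(k)})}$.*

*Proof.* We describe how to compare $L$ with $K=3(k-1)$, where we may take $k$ to be the larger bound. A second bound only requires a second comparison register.

An *$e$-token* is a visit whose number is divisible by $2^e$. Call level $j$ *ready* if $|E_j|\ge25b$ and the following hold.

* **(R1)** Consecutive pairs $p<q$ of $E_j$ have a sound and complete test. For each such pair, $p$ stores $\rho(p,q)$ and $q$ stores $\lambda(p,q)$.
* **(R2)** Each member of $E_j$ stores whether its segment contains a $6b$-token.
* **(R3)** The root stores the result of comparing $L\bmod2^{6b}$ with $K\bmod2^{6b}$.

From a ready level, we either finish or make the next level ready.

*Step 1: groups.* Use passes to cut $E_j$ into *groups* of $25b$ consecutive members, with the last group absorbing the remainder. Each member stores its index in its group, starting from $0$. It also stores whether it ends its group, and whether that group is first or last.

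Let $P$ be the tour interval from the first to the last member of a group. For consecutive members $p<q$,
$$\rho(p,\max P)=\rho(p,q)+\max\{0,\ \rho(q,\max P)-\lambda(p,q)\}.\tag{2}$$
So a backward pass stores $\rho(p,\max P)$ at each member $p$. Symmetrically, a forward pass stores $\lambda(\min P,p)$. These values are $O(b^2)$ by Lemma 4.2.

Lemma 4.1 now gives a test for membership in the same group. Together with (R1), it lets a rule refer to the member with any given index in the current or preceding group, using $O(1)$ register reads.

*Step 2: halving.* The segments of a group $G$ cover fewer than $50b\cdot2^{5b}\le2^{6b}$ consecutive visits. For $e\ge6b$, the number $t_e(G)$ of $e$-tokens among them is thus $0$ or $1$. Let $\pi_e(G)$ be the sum modulo $2$ of $t_e$ over all groups up to and including $G$.

For $6b\le e\le24b$, store $t_e(G)$ and $\pi_e(G)$ at the member of $G$ with index $e$. We obtain $t_{6b}$ from (R2) by passes. We obtain $\pi_e(G)$ from $t_e(G)$ and the value of $\pi_e$ in the preceding group. Finally,
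$$t_{e+1}(G)=1\iff t_e(G)=1\text{ and }\pi_e(G)=0.$$
In the last group, $\pi_e$ is binary digit $e$ of $L$. A pass through that group therefore extends (R3) to a comparison modulo $2^{24b}$.

*Step 3: stopping.* Another pass determines whether a $24b$-token exists, that is, whether $L\ge2^{24b}$. If $L$ or $K$ is below $2^{24b}$, we now know how they compare, and we stop. Otherwise Lemma 4.2, applied at level $j+1$, gives $|E_{j+1}|\ge2^{4b}\ge25\cdot4b$, and we continue.

*Step 4: the next level.* A $(j+1)$-node is a $j$-node that has depth divisible by $4b$ and has a $j$-node exactly $9b$ below it. A forward pass finds these nodes as follows.

In the tree of $j$-nodes, the move from a visit $p$ to the next visit $q$ consists of a step up if $p$ has the form $(\cdot,2)$, followed by a step down if $q$ has the form $(\cdot,0)$. The pass keeps the depth modulo $4b$. It also keeps the distance $\eta$ to the nearest ancestor, possibly virtual or the current node itself, that has an already visited $j$-node exactly $9b$ below it. Initially $\eta=9b$. A step up replaces $\eta$ by $\max(\eta-b,0)$, and a step down by $\min(\eta+b,9b)$. At $(v,2)$, we have $\eta=0$ exactly when $v$ has the required descendant. Thus every member of $E_j$ can store whether it belongs to $E_{j+1}$.

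Write $E_{j+1}$ as $q_1<q_2<\cdots$. Passes along $E_j$, using (2) and its mirror image, compute at $q_i$ the values $\rho(q_i,q_{i+1})$ and $\lambda(q_{i-1},q_i)$, and the parity of $i$. All intermediate values are $O(b)$ by Lemma 4.2. Copy the results into registers of level $j+1$.

If $i<m$ have different parities, then $[q_i,q_{i+1}]$ and $[q_{m-1},q_m]$ are equal or disjoint. Lemma 4.1 therefore tests whether $m=i+1$. This gives (R1) at level $j+1$. The new test reads only $O(1)$ registers of that level, so costs do not accumulate from level to level.

A segment in group $G$ contains a $24b$-token exactly when it contains a $6b$-token and $t_{24b}(G)=1$. A pass combines these values over each segment of level $j+1$, giving (R2). Step 2 gives (R3).

*Initialisation.* At level $j_0$, the number $b$ is constant. The part of $T$ within distance $4b$ below a node has bounded size and can be described exactly at cost $O(1)$. Indeed, a child is given by a distance bound, and the absence of a child means that the corresponding subtree has exactly one true variable. Since $\mathrm{Res}_{j_0,0}$ is complete everywhere, this local description and Lemma 4.2 give (R1) and the exact length of each segment.

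A pass checks whether $|E_{j_0}|\ge25b$. If not, the working rules stop. In that case $|I|$ is bounded by a constant, and we accept the appropriate $n^{O(1)}$ sets directly.

Otherwise perform Step 1, which needs only (R1). Groups have bounded size, so one rule can inspect two whole consecutive groups. Group by group, store the number of the last visit modulo $2^{6b}$, with one binary digit at each of the first $6b$ members. These numbers and the segment lengths give (R2) and (R3).

*Size.* We accept when the final comparisons satisfy the constraint. Level $j+1$ is needed only if $2^{24\cdot4^j}\le K$. Hence all levels used are below $\max(k,j_0+1)\le F_{\alpha(k)}(j_0)$, and Lemma 3.1 applies with $d=\alpha(k)$. There are $n^{O(1)}$ choices of levels, names, indices and register values. For each choice, the rules use a conjunction of $O(1)$ tests of cost $O(2^d)$. ∎

## 5 Pumping and the Lower Bounds

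### 5.1 A Pumping Lemma

Words in this section are binary, and a *factor* is a contiguous subword. A *copy* of a set of positions is an equally large set of positions with the same letters in the same order, in which no distance between consecutive positions has increased.

A word $u$ is *$(r,G)$-uniform* if each set of at most $r$ positions of $u$ has a copy in every factor of $u$ of length $G$. Every word is vacuously $(\frac12,3)$-uniform. Given $G$, we split a set of positions into *clusters* by cutting wherever consecutive positions are more than $G$ apart.

**Lemma 5.1.** *Let $e\ge2$, $r\in\{\frac12,1,2,4,\dots\}$ and $G\ge\max(r,3)$. An $(r,G)$-uniform word $u$ of length at least $F_{e+1}^{(2)}(G)$ has a $(2r,G')$-uniform factor of length $F_e^{(2)}(G')$, for some $G'\ge\max(2r,3)$.*

*Proof.* Put $M=2rG$, $\ell_0=M$ and $\ell_{i+1}=F_e^{(2)}(3\ell_i)\le F_e^{(3)}(\ell_i)$. Since $3\cdot2^M\le3\cdot2^{2G^2}\le F_2^{(2)}(G)\le F_{e+1}(G)$, we have
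$$\ell_{2^M}\le F_e^{(3\cdot2^M)}(M)\le F_{e+1}(3\cdot2^M)\le|u|.$$

Start with a factor of length $\ell_{2^M}$. Whenever the current factor, of length $\ell_{i+1}$, contains a factor of length $\ell_i$ with fewer distinct factors of length $M$, pass to it. The number of these distinct factors lies between $1$ and $2^M$, so this happens fewer than $2^M$ times. We reach a factor $v$ of length $\ell_{i+1}$ such that every length-$M$ factor of $v$ occurs in every length-$\ell_i$ factor of $v$. Put $G'=3\ell_i$.

Take at most $2r$ positions of $v$, and a factor of $v$ of length $G'$. A largest cluster lies in a length-$M$ factor of $v$, so it has a copy in the middle third. Every other cluster has at most $r$ positions. Working outwards, use the uniformity of $u$ to copy each of them into the $G$ positions adjacent to the preceding copy. This takes at most $2rG\le\ell_i$ positions on either side. Distances between clusters exceeded $G$ and are now at most $G$. ∎

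**Lemma 5.2 (Pumping).** *Let $c=2^d$ and $|w|\ge F_{d+4}(3)$. Doubling some nonempty factor of $w$ gives a word $w'$ with the following property. Every set $S$ of at most $c$ positions of $w'$ is contained in a set $\{t_1<\dots<t_{|w|}\}$ of positions of $w'$ such that $w'_{t_i}=w_i$ whenever $t_i\in S$.*

*Proof.* We have $|w|\ge F_{d+3}^{(2)}(3)$. Applying Lemma 5.1 $d+1$ times gives a $(c,G)$-uniform factor $u$ of length $F_2^{(2)}(G)$, with $G\ge\max(c,3)$. Put $M=cG\le G^2$. Then
$$|u|\ge2G^2\,2^{2G^2}\ge(c+1)\,2M2^M.$$

Among the positions $1+2Mi$ of $u$, for $0\le i\le2^M$, two begin the same factor of length $M$. Double the part from the first of them up to, but excluding, the second. Its length $\Delta$ satisfies $2M\le\Delta\le2M2^M$. This turns $u$ into $u'$ and $w$ into $w'$. Every length-$M$ factor of $u'$ occurs in $u$, and the two words agree on their first $3M$ and last $3M$ letters.

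It suffices to copy $S$ into $w$ without increasing its distances to the two ends either. The other $t_i$ can then be chosen from the gaps of $S$.

Number positions so that $u$ and $u'$ begin at $1$. Since $|u'|\ge(c+1)\Delta$, some $\Delta$ consecutive positions of $u'$ avoid $S$. Consider the positions of $S$ to their left. These are at most $|u|$, and we process their clusters from left to right.

A cluster beginning at or before $2M$ stays in place. It ends by $3M$, so its letters agree with those of $w$. A later cluster lies in a length-$M$ factor of $u'$, and hence has a copy in every length-$G$ factor of $u$. Suppose it begins at $t$, and the preceding position of $S$ has been moved left by $\sigma$; initially $\sigma=0$. Copy the cluster into
$$(t-\sigma-G,\ t-\sigma].$$
This preserves order and does not increase the preceding gap. A cluster of $i$ positions increases $\sigma$ by a nonnegative amount less than $iG$. Thus $\sigma<M$ throughout, and each interval used lies within $u$.

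Treat the positions on the right symmetrically, measuring from the right end, with final shift $\tau<M$. Regard the two ends as fixed positions just outside the word. The distance $D>\Delta$ between the left and right parts becomes $D-\Delta+\sigma+\tau$. This lies between $1$ and $D$, as required. ∎

### 5.2 From Programs to Words

By Ramsey's theorem, there is a least $R(m)$ such that every colouring of the $m$-subsets of an $R(m)$-set with $2^m$ colours is constant on the $m$-subsets of some $2m$-set. It is bounded by a tower of twos of height $O(m)$ [7]. In particular, $4R(k-1)^2\le F_4(k)$ for large $k$.

**Lemma 5.3 (Main Lemma).** *Let $c=2^d$ and $m\ge F_{d+4}(3)$. No canonical program $\Pi$ and set $Y$ of $R(m)$ variables satisfy all of the following:*

1. *Each rule whose positive variables all lie in $Y$ has fewer than $c$ of them.*
2. *Each $m$-subset of $Y$ is closed under $\Pi$ but is not an answer set.*
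3. *Each larger subset of $Y$ is an answer set.*

*Proof.* Suppose otherwise. For an $m$-subset $J$ of $Y$, let $X(J)$ be the least set closed under $\Pi^J$. By item 2, $X(J)\subsetneq J$. Colour $J$ by the binary word recording which of its members, in order, belong to $X(J)$. There is a $2m$-set $Y'$ whose $m$-subsets all have the same colour $w$. This word contains a zero.

Take $w'$ from Lemma 5.2. It also contains a zero, and $m<|w'|\le2m$. Choose $I\subseteq Y'$ of size $|w'|$, and let $X\subsetneq I$ be the subset described by $w'$.

Since $I$ is an answer set, $X$ is not closed under $\Pi^I$. So some rule has its body satisfied by $I$, its plain body variables in $X$, and its head outside $X$. The head belongs to $I$, because $I$ is closed. Let $S$ consist of the head and the positive variables. By item 1, $|S|\le c$.

Lemma 5.2 gives an $m$-set $J$ with $S\subseteq J\subseteq I$ and $X(J)\cap S=X\cap S$. The rule survives in $\Pi^J$, because $J$ contains its positive variables and $J\subseteq I$. Its plain body variables lie in $X(J)$, but its head does not. This contradicts the closure of $X(J)$. ∎

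### 5.3 The Main Results

**Theorem 5.1 (Size).** *For $1\le k\le n$, the family $\mathrm{THR}^n_k$ has a canonical program of size $n^{O(2^{\alpha(k)})}$. If $n$ is large enough in terms of $k$, every canonical program for it has size at least $n^{2^{\alpha(k)-6}}$. The largest size required by a cardinality constraint on $V_n$ is $n^{\Theta(2^{\alpha(n)})}$.*

*Proof.* Proposition 4.1 gives the upper bounds. Every variable must head a rule, since $V_n$ is an answer set. This settles the lower bound for $\alpha(k)\le6$.

Otherwise put $d=\alpha(k)-5$, $c=2^d$, $m=k-1$ and $R=R(m)$. Then $m\ge F_{d+4}(3)\ge c$. Let $n\ge4R^2$, and let $\Pi$ represent $\mathrm{THR}^n_k$.

A rule is violated by at most one $m$-set $J$. Indeed, for each $y\notin J$, the set $J\cup\{y\}$ is an answer set. So $y$ is the head of the rule or occurs singly negated in it. No such variable belongs to $J$, and hence the rule determines $J$.

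Call a set *bad* if it is an $m$-set violating a rule, or if it is the set of positive variables of a rule and has at least $c$ members. There are at most $2|\Pi|$ bad sets. By Lemma 5.3, every $R$-subset of $V_n$ contains one. A random $R$-subset contains a given bad set with probability at most $(R/n)^c$. Therefore
$$|\Pi|\ge\tfrac12(n/R)^c\ge n^{c/2}=n^{2^{\alpha(k)-6}}.$$

For the last claim, let $a=\alpha(n)$ be large and choose $k=F_{a-2}(3)$. Then $\alpha(k)=a-2$, and
$$n>F_{a-1}(3)=F_{a-2}^{(2)}(k)\ge F_4(k)\ge4R(k-1)^2.$$
So $\mathrm{THR}^n_k$ requires at least $n^{2^{\alpha(n)-8}}$ rules. ∎

**Theorem 5.2 (Width).** *The least width with which canonical programs represent all families of subsets of $V_n$ is $\Theta(2^{\alpha(n)})$.*

*Proof.* Proposition 3.1 gives the upper bound. For large $n$, take $k$ as at the end of the preceding proof, $m=k-1$ and $c=2^{\alpha(n)-7}$. Suppose a program of width less than $c$ represents $\{I:|I|\ne m\}$.

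If an $m$-set violated a rule, we could delete one of its members that is not positive in the rule. The resulting set would still violate the rule, although it is an answer set. Thus all $m$-sets are closed, and any $R(m)$ variables contradict Lemma 5.3. ∎

## 6 Discussion and a Consequence

Threshold functions have polynomial size formulas [17]. In CC, they need only a choice rule and one constraint. Choosing $k$ as in the last part of Theorem 5.1, and using [12] for the converse direction, gives the following.

**Corollary 6.1.** *A sequence of threshold functions has polynomial size representations in PF and in CC, but not in CP. If $\mathsf P\nsubseteq\mathsf{NC^1/poly}$, then CP and PF are succinctly incomparable.*

So the incomparability asserted in [15] is true. The gap proved here is only superpolynomial, and Theorem 5.1 shows that a single cardinality constraint cannot give an exponential one. Our lower bound concerns thresholds that are very small compared with $n$. For majority we prove only the upper bound. The constants in the construction are far too large for practical use.

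Janhunen [11] compared normal programs by the number of positive body literals, under polynomial, faithful and modular translations that may add variables. Theorem 5.2 allows arbitrary size and no new variables. In this setting, it is well known that every antichain can be represented by a normal program (see [4]). Width zero is enough: for each member $A$ and each $x\in A$, take $x\leftarrow\{not\ y:y\notin A\}$. Theorem 5.2 measures the cost of passing from antichains to all families.

Several ingredients have precedents. Lifschitz and Razborov [12] use positive recursion to compute, and deriving every variable on success resembles saturation in disjunctive programming [6]. The relation between common ancestors and minima along a tour is standard [3]. The use of Ramsey's theorem to make behaviour depend only on order follows Yao [18], and the random choice of variables is a simple random restriction [10]. The copies in Section 5.1 are subsequences with gap constraints, studied algorithmically in [5]. The descent in Lemma 5.1 is in the spirit of bounds for controlled bad sequences [9]. The function $2^{\alpha(n)}$ also occurs for Davenport–Schinzel sequences of order four [1].

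## 7 Conclusions

Without new variables, the hardest cardinality constraint on $n$ variables takes $n^{\Theta(2^{\alpha(n)})}$ canonical rules, and full expressive power takes width $\Theta(2^{\alpha(n)})$. In both cases, doubling the number of positive variables available to a rule is worth one level of the Ackermann hierarchy. Two questions not settled here are the exact size for thresholds that grow quickly with $n$, and whether the size upper bound extends to all symmetric functions.
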